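\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Reliable and Secure Communication over\\ 1-2-1 Networks with Hijacked Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies lossless 1-2-1 networks in which an adversary reads and rewrites $K$ fixed but unknown links, and can therefore forge the messages that tell relays where to steer. The nodes share no secrets, packets are long, and a vanishing error probability is allowed. Every link can carry control messages of negligible rate in both directions.

First, the capacity for reliable, not necessarily secret, communication is derived for every topology, every $K$ and any number of beams at the terminals. The result covers networks whose links carry data in one direction, with arbitrary capacities, and networks whose nonzero capacities are all equal. The capacity is zero unless $2K+1$ link-disjoint paths join the terminals. Otherwise it equals the capacity left after the worst $K$ links are deleted. With two-way links of unequal capacities, half of this value is achievable, but the full value may not be.

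Then, secrecy is added. Consider single-beam networks with unit capacity in both directions of every link, in which both terminals may generate keys. Their secure capacity equals the capacity without an adversary if and only if there are $2K+1$ link-disjoint paths, and at least $K$ link-disjoint paths remain after any one relay is removed.
\end{abstract}

\section{Introduction}
A mmWave link works only while its two ends aim narrow beams at each other. Ezzeldin et al.~\cite{ezzeldin} captured this constraint in the 1-2-1 network model. Agarwal et al.~\cite{agarwal} then asked how much of the capacity survives when an adversary, Eve, listens to $K$ links. For single beams, unit capacities and randomness only at the source, their answer is $1-K/H_e$, where $H_e>K$ is the number of edge-disjoint paths. This can be close to the capacity without Eve, which is one, but never reaches it. In their model Eve is passive and the beams follow a fixed schedule.

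An adversary who sits inside a beam can also transmit, and attacks on beam alignment have been demonstrated in practice~\cite{stealing}. We therefore let Eve \emph{hijack} $K$ links: she reads them and decides what their ends hear. A fixed schedule now wastes beam time. In a single-beam diamond network with $N$ relays and unit capacities, Eve can silence the $K$ busiest paths and hold the rate to $1-K/N$, even if no secrecy is required. To do better, the network must steer away from her.

The difficulty is that the steering instructions travel over the same links. The source and the destination can talk reliably by majority vote over $2K+1$ disjoint paths. A relay with only $2K$ links has no such protection. If half of its links give one instruction and half give another, either half may be honest. With one beam, the relay cannot obey both in full.

We show that instructions can be issued so that all misled relays lie in a set whose boundary has at most twice as many links as Eve has spent on that set. A route through the set crosses its boundary twice. When links carry data in one direction, Eve could thus have disabled the set at the same price by cutting links, and lying gains her nothing.

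\noindent{\bf Main Contributions.}
We assume throughout that links can carry short control messages in both directions, and we allow a vanishing error probability. Let $\kappa$ be the number of link-disjoint paths between the terminals, ignoring directions. No positive rate is achievable if $\kappa\le 2K$. For $\kappa\ge 2K+1$ we prove the following.

(a) The reliable capacity equals the capacity left after the worst $K$ links are deleted, whenever links carry data in one direction or all nonzero capacities are equal (Theorem~\ref{thm:rel}). Nothing is assumed about the connectivity of the relays. For the remaining networks the formula holds within a factor of two, and an example shows that it can fail.

(b) For single-beam networks with two-way links of unit capacity and keys at both terminals, we determine exactly when secrecy and reliability together cost no rate (Theorem~\ref{thm:sec}). For instance, the two-way diamond with $N\ge 2K+1$ relays has secure capacity one.

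(c) For one-way links, the secure capacities found in~\cite{agarwal} remain the same when Eve is active (Theorem~\ref{thm:oneway}).

\noindent{\bf Related Work.}
Milanian et al.~\cite{milanian} sharpened the bounds of~\cite{agarwal} for atomic networks, and Dogan et al.~\cite{dogan} designed 1-2-1 schedules that withstand blockages. Neither work considers forged messages.

For wireline networks with unit links, secure network coding~\cite{cai} has been extended to active attacks~\cite{yao}. With unequal capacities and worst-case errors, bounds and special cases are known~\cite{kim}, and a variant is as hard as multiple unicast~\cite{huang}. The closest result to Theorem~\ref{thm:rel} is that of Tian et al.~\cite{tian}. They reach the capacity of the wireline network with the corrupted part deleted, but they assume that the source shares a secret with every node. We use feedback instead, and some of our relays cannot authenticate anything.

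The threshold $2K+1$, and the method of checking paths and discarding bad ones, come from secure message transmission~\cite{ddwy,fw}. Mishra et al.~\cite{mishra} used keys sent backward to improve secrecy over graphs. Giving up on some honest nodes is the idea behind almost-everywhere agreement~\cite{dppu,cgo}, which is usually studied on specially designed graphs. Our announcement rule resembles total variation consensus~\cite{tv}, and its analysis uses a quadratic potential as in local flow algorithms~\cite{al}. To the best of our knowledge, the boundary guarantee of Lemma~\ref{lem:ann} and its use to obtain exact capacities are new.

\noindent{\bf Paper Organization.}
Section~\ref{sec:model} gives the model and the cut-set bounds. Section~\ref{sec:rel} derives the reliable capacity, and Section~\ref{sec:sec} adds secrecy. Section~\ref{sec:concl} lists what remains open. Two lemmas are proved in the Appendix.

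\section{System Model and Cut-Set Bounds}
\label{sec:model}
\noindent{\bf Notation.}
For a node set $X$, $\delta(X)$ is the set of links with exactly one end in $X$. Deleting a link set $A$ from $G$ gives $G\setminus A$, and deleting a node set $U$ gives $G-U$.

\smallskip
\noindent{\bf 1-2-1 Model.}
The network is a finite loopless multigraph $G=(V,E)$ with a source $S$, a destination $D$ and $N\ge1$ relays. We call $S$ and $D$ the terminals. Each link consists of two opposite arcs, and arc $a$ has a capacity $C_a\ge0$.

In each time slot, a relay transmits on at most one link and listens on at most one link. A terminal transmits on at most $M$ links and listens on at most $M$ links. An arc is \emph{active} when its tail transmits on it and its head listens on it. It then delivers a packet of
\[
\lfloor \ell C_a\rfloor+\lfloor\sqrt{\ell}\rfloor \quad\text{bits},
\]
where the slot length $\ell$ is large. An arc of capacity zero can thus carry control messages, but no data at a positive rate. A node that listens on a link on which nothing is sent to it hears silence.

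A node chooses its beams and packets from what it heard in earlier slots and from its private randomness. The source also uses the message. The nodes know $G$ and the code, and they share a clock. Their private random variables are independent.

A network is \emph{one-way} if each link has at most one arc of positive capacity. The acyclic networks of~\cite{agarwal}, with acknowledgments added, are one-way. A network is \emph{unit} if every $C_a\in\{0,1\}$, and \emph{two-way unit} if every $C_a=1$.

Let $\kappa=\kappa(G)$ be the maximum number of link-disjoint undirected paths between $S$ and $D$. Among directed $S$--$D$ paths of positive capacity, let $H_e$ be the maximum number that share no arc. Let $H_v$ be the maximum number that share no arc and no relay.

\smallskip
\noindent{\bf Adversary Model and Security.}
Eve knows the code. She picks a set $A$ of at most $K$ links, where $K\ge1$. The set stays fixed and is unknown to the nodes. She receives every packet sent on these links. She also chooses, causally, what a node hears when it listens on one of them. In particular, she may stay passive by passing packets on unchanged. Let $Z$ be her entire view.

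A rate $R$ is \emph{achievable} if, for every $\eta>0$ and all large $\ell$, there is a code of some length $n$ slots with the following property. The source holds a uniform message $W$ of at least $n\ell R$ bits, and $D$ decodes it with error probability at most $\eta$ under every attack. The rate is \emph{securely achievable} if, in addition,
\begin{equation}
I(W;Z)\le\eta\quad\text{under every attack.}
\label{eq:sec}
\end{equation}
The suprema of these rates are the reliable capacity $C_r$ and the secure capacity $C_s\le C_r$.

\smallskip
\noindent{\bf Capacity Without Eve.}
A \emph{schedule} gives each arc a number $\lambda_a\in[0,1]$. At each relay, these numbers sum to at most one over the incoming arcs, and likewise over the outgoing arcs. At each terminal both sums are at most $M$. The schedules form a bipartite $b$-matching polytope $\Lambda$, whose vertices are the sets of arcs that can be active together.

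A collection of directed paths with rates is \emph{feasible} if, for some $\lambda\in\Lambda$, the total rate on each arc $a$ is at most $\lambda_aC_a$. Following~\cite{ezzeldin}, let $C_u(G)$ be the largest total rate of a feasible collection of $S$--$D$ paths. In a unit network, $C_u=\min(M,H_v)$, as in~\cite[Theorem~1]{agarwal}.

A feasible collection is implemented by a \emph{forwarding plan}. A frame time-shares among vertices of $\Lambda$, each path has its own bit positions, and bits advance one hop per frame. Given $\gamma>0$, for all large $n_0$ and $\ell$, a plan of $n_0$ slots delivers at least $(1-\gamma)n_0\ell r$ bits along each path of rate $r$.

\smallskip
\noindent{\bf Cut-Set Bounds.}
Fix a code of rate $R$ and an attack. Let $\lambda_a$ be the expected fraction of slots in which $a$ is active, so that $\lambda\in\Lambda$. For a link $e$, let $x_e=\sum_{a\in e}\lambda_aC_a$, and let $T_e$ list the packets delivered on $e$. Let $\Sigma$ record all beam positions and all packets sent on arcs of capacity zero. Below, $o(1)$ vanishes as $\eta\to0$ and $\ell\to\infty$.

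\begin{lem}\label{lem:cut}
Let $|A|\le K$.

(a) If Eve silences $A$, then $R-o(1)$ is at most the maximum flow in $G\setminus A$ with arc capacities $\lambda_aC_a$.

(b) If the code satisfies~\eqref{eq:sec} and Eve is passive, then every node set $X$ with $S\in X$ and $D\notin X$ satisfies
\[
R-o(1)\le\frac{H(T_{\delta(X)}\mid\Sigma,T_A)}{n\ell}\le\sum_{e\in\delta(X)\setminus A}x_e+o(1).
\]
\end{lem}

\section{Reliable Capacity of Arbitrary Networks}
\label{sec:rel}
If the nodes were told which links Eve holds, they could avoid them. They would then be sure to achieve
\[
C_K=\min_{|A|\le K}C_u(G\setminus A).
\]

\begin{thm}\label{thm:rel}
If $\kappa\le 2K$, then $C_r=C_s=0$. If $\kappa\ge 2K+1$, then:
\begin{itemize}
\item[(a)] For every one-way network, $C_r=C_K$.
\item[(b)] For every unit network,
\[
C_r=C_K=\min\Big(M,\ \min_{|A|\le K}H_v(G\setminus A)\Big).
\]
\item[(c)] For every network, $C_K/2\le C_r\le C_K$.
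\end{itemize}
The lower bounds need randomness only at $S$. They hold even if Eve knows $W$ and observes all traffic causally.
\end{thm}

\begin{proof}
\textbf{Achievability:} Assume $\kappa\ge2K+1$.

\emph{Step 1: Control messages.}
A \emph{control round} consists of $2|E|$ slots, in which the arcs are activated one at a time in a fixed order. Control rounds occur at times fixed in advance, so they need no steering instructions.

The terminals exchange control messages by sending copies along $2K+1$ link-disjoint paths and taking the majority. Eve can read this \emph{public channel}, but she cannot alter it.

To \emph{announce} a common bit $\beta\in\{-1,+1\}$ to the relays, the terminals proceed as follows. Each relay $v$ keeps an integer counter $\phi_v$, initially zero. In every control round, each relay sends its counter on all its links, and each terminal sends the symbol $\beta\cdot\infty$. Let $\hat\phi_{e,v}$ be the value that $v$ hears on link $e$, with a missing or invalid value read as zero. Relay $v$ then updates
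\begin{equation}
\phi_v\leftarrow\phi_v+\sum_{e\ni v}\sgn(\hat\phi_{e,v}-\phi_v).
\label{eq:update}
\end{equation}
After $N^3(|E|+1)^2+1$ rounds, it outputs the sign of $\phi_v$. The counters are bounded independently of $\ell$, so they fit in a packet. The next lemma is the heart of the argument and is proved in the Appendix.

\begin{lem}\label{lem:ann}
For every $A\subseteq E$ there is a set $U_A$ of relays, depending only on $G$ and $A$, with two properties.

(i) Whatever Eve does on $A$, every relay outside $U_A$ outputs $\beta$.

(ii) If $A^\circ$ is the set of links of $A$ that have an end in $U_A$, then
\begin{equation}
|\delta(U_A)|\le 2|A^\circ|.
\label{eq:boundary}
\end{equation}
\end{lem}

Longer strings are announced bit by bit. Since $U_A$ does not depend on the bit or on Eve's actions, every relay outside $U_A$ obtains the whole string. Define
\[
G_A=(G\setminus A)-U_A,\qquad C^*=\min_{|A|\le K}C_u(G_A).
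\]

\emph{Step 2: Every rate below $C^*$ is achievable.}
List all sets $B$ of at most $K$ links. For each, fix a forwarding plan of $n_0$ slots and total rate $C^*$ in $G_B$. The terminals keep a common guess $B$, starting with the first set on the list.

Let $\mathbb F$ be the field of size $2^{\lfloor\sqrt\ell\rfloor}$. Split the message into $n_1$ blocks in $\mathbb F^s$, where $s=O(\sqrt\ell)$ is as large as all the plans allow. Time is divided into epochs with three phases.
\begin{enumerate}
\item The terminals announce $B$.
\item Each node follows the plan that it believes was announced, and $S$ sends the current block $w$. A relay that decoded an invalid announcement stays idle.
\item The source draws a uniform $\rho\in\mathbb F$ and publishes $\rho$ and $\sum_{i=1}^sw_i\rho^i$. The destination computes the same sum from what it received, and publishes whether the two agree.
\end{enumerate}
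On agreement, the terminals move to the next block. Otherwise they move to the next guess and repeat the block.

The point $\rho$ is drawn after the block has arrived. A wrong block is therefore accepted with probability at most $s/|\mathbb F|$, which tends to zero with growing $\ell$.

When $B$ equals the true set $A$, every node of $G_A$ follows the right plan, by Lemma~\ref{lem:ann}(i). These nodes listen only on links of $G_A$, so the block arrives intact. The true set is thus never rejected, and the number of rejections is less than the length of the list.

That length, and the number of control slots per epoch, do not depend on $n_0$, $n_1$ or $\ell$. Choosing $n_0$ and $n_1$ large and then letting $\ell\to\infty$ gives $C_r\ge C^*$.

\emph{Step 3: Comparing $C^*$ with $C_K$.}
Fix $A$ with $|A|\le K$, and write $U=U_A$. In each case we name two disjoint subsets of $\delta(U)$ and let $F$ be the smaller one. Put
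\[
A'=(A\setminus A^\circ)\cup F.
\]
By~\eqref{eq:boundary}, $|F|\le|A^\circ|$. Hence $|A'|\le K$ and $C_K\le C_u(G\setminus A')$. Note also that $(G\setminus A')-U=G_A$.

(a) Take the links whose positive arc enters $U$, and the links whose positive arc leaves $U$. A directed $S$--$D$ path of positive capacity that visits $U$ uses a link of each kind. So no such path in $G\setminus A'$ visits $U$, and $C_u(G\setminus A')=C_u(G_A)$.

(b) By Menger's theorem, $H_v$ is the minimum, over partitions $(X,Q,Y)$ of the nodes with $S\in X$ and $D\in Y$, of $|Q|$ plus the number of unit arcs from $X$ to $Y$. Fix an optimal partition of $G_A$. Take the links between $U$ and $X$, and the links between $U$ and $Y$. If $F$ is the first set, add $U$ to $Y$. Otherwise add $U$ to $X$. The result is a partition of $G\setminus A'$ with the same value, so $H_v(G\setminus A')\le H_v(G_A)$.

(c) The max-flow min-cut and minimax theorems give, for every network,
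\[
C_u=\min_{\pi}\max_{\lambda\in\Lambda}\sum_{a=(u,v)}\lambda_aC_a(\pi_v-\pi_u)^+ .
\]
Here $\pi$ ranges over maps from the nodes to $[0,1]$ with $\pi_S=0$ and $\pi_D=1$. Fix an optimal $\pi$ for $G_A$. Split $\delta(U)$ according to whether the end outside $U$ has $\pi>1/2$ or $\pi\le1/2$.

If $F$ is the first class, let $\pi'=(2\pi-1)^+$ outside $U$ and $\pi'=0$ on $U$. Otherwise let $\pi'=\min(2\pi,1)$ outside $U$ and $\pi'=1$ on $U$. In $G\setminus A'$, each link that touches $U$ has equal values of $\pi'$ at its ends. Every other term of the sum at most doubles. Hence $C_u(G\setminus A')\le2C_u(G_A)$.

Minimizing over $A$ proves the three lower bounds.

\textbf{Outer Bound:} Lemma~\ref{lem:cut}(a) gives $C_r\le C_K$.

For $\kappa\le2K$ we use the simulation argument of~\cite{ddwy,fw}. Choose $X$ with $S\in X$, $D\notin X$ and $|\delta(X)|\le2K$. Split $\delta(X)$ into sets $A_1$ and $A_2$ of size at most $K$. Run two copies of the nodes of $X$, with independent randomness and independent messages $W_1,W_2$. Attach copy $i$ to the remaining nodes through $A_i$, and let it hear silence on its other boundary links.

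This experiment is a valid attack on copy 1, in which Eve holds $A_2$ and simulates copy 2. It is also a valid attack on copy 2. The output of $D$ thus equals each $W_i$ with probability at least $1-\eta$. Hence $\Pr(W_1=W_2)\ge1-2\eta$, which rules out every positive rate.
\end{proof}

\subsection{Discussion}
Step 2 also gives $C_r=C_K$ when $\kappa\ge2K+1$ and every relay has $2K+1$ link-disjoint paths to $\{S,D\}$, because~\eqref{eq:boundary} then forces $U_A=\emptyset$. The next example shows that some condition is needed. With two-way links of unequal capacities, lying can do more harm than cutting.

\paragraph*{Example 1}
Let $M=1$ and $K=2$, with relays $u_1,u_2,u_3,v$. Each of the following connections consists of three parallel links, with the capacity shown:
\begin{gather*}
S\to u_1:2,\quad u_1\to D:1,\quad u_1\leftrightarrow u_3:4,\\
S\to u_2:1,\quad u_2\to D:2.
\end{gather*}
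Relay $v$ has one link to each of $S,D,u_2,u_3$, with
\begin{gather*}
S\to v:4,\quad v\to D:4,\quad u_2\leftrightarrow v:4,\\
u_3\to v:4,\quad v\to u_3:\tfrac1{10}.
\end{gather*}
All other arcs have capacity zero. Here $\kappa\ge6$.

If one unit of flow on a path uses time $\sigma$ at $S$ and time $\tau$ at $D$, call $\sigma+\tau$ the cost of the path. A feasible flow has total cost at most $2$. The only routes that avoid $v$ are $Su_1D$ and $Su_2D$, and both cost $3/2$.

After any two links are deleted, every triple connection survives and $v$ keeps two links. So one of the routes
\begin{gather*}
SvD,\quad Svu_2D,\quad Svu_3u_1D,\\
Su_2vD,\quad Su_1u_3vD,\quad Su_1u_3vu_2D
\end{gather*}
survives, and each has $\sigma+\tau\le5/4$. Send $1/10$ on it. Send $\frac23(1+\frac{\sigma-2\tau}{10})$ on $Su_1D$ and $\frac23(1+\frac{\tau-2\sigma}{10})$ on $Su_2D$. This fills the beams of both terminals exactly, and no relay is overloaded. Hence $C_K\ge\frac43+\frac1{60}$.

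Now run two independent copies of $G-v$. Attach a single $v$ to the first copy through its links to $S$ and $u_3$, and to the second through its links to $u_2$ and $D$. The unused link ends hear silence. For each copy, this is an attack on two links.

Let $\theta$ be the expected fraction of slots in which $v$ transmits to $u_3$. Lemma~\ref{lem:cut}(a) applies to each copy, with the other copy regarded as part of $v$. In each copy only one route passes through $v$, and it costs $5/4$. A flow $y$ on it allows a total of at most $\frac43+\frac y6$. The first copy has $y\le\theta/10$, and the second has $y\le4(1-\theta)$. One of these bounds is at most $4/41$. Therefore
\[
C_r\le\tfrac43+\tfrac2{123}<\tfrac43+\tfrac1{60}\le C_K .
\]

\section{Secure Capacity}
\label{sec:sec}
In a two-way network, the transmit beams of $D$ and the receive beams of $S$ are idle while the message flows. They can carry keys backward. When Eve spoils a forward path, a backward path must be turned around to replace it, and its relays must be told to steer differently. Lemma~\ref{lem:ann} makes this possible without any loss of rate.

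\begin{thm}\label{thm:sec}
Consider a two-way unit network with $\kappa\ge2K+1$.
\begin{itemize}
\item[(a)] For $M=1$: let $b$ be the minimum of $\kappa(G-v)$ over relays $v$. If $b\ge K$, then $C_s=1$. If $b<K$ and a relay of degree $d$ attains the minimum, then
\[
1-\frac{K-b}{\kappa-b}\le C_s\le1-\frac{2(K-b)}{d}.
\]
\item[(b)] For any $M$: if $H_v\ge2K$, then $C_s\ge\min(M,H_v-K)$. Equality holds if, in addition, $H_v=\kappa$ or $H_v\ge M+K$.
\end{itemize}
The lower bounds hold with $I(W;Z)=0$ and deterministic relays. The upper bounds allow randomness at every node.
\end{thm}

Together with Theorem~\ref{thm:rel}, part (a) shows that a single-beam two-way unit network has $C_s=1$ \emph{if and only if} $\kappa\ge2K+1$ and $b\ge K$. The lower bounds rest on the following lemma.

\begin{lem}\label{lem:wires}
Let $\kappa\ge2K+1$. Take a list of $m+t$ paths between $S$ and $D$, called wires. Every rate below $mr$ is achievable with $I(W;Z)=0$ and deterministic relays in each of the following cases.

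(i) The wires are link-disjoint and $t=K$. Giving each wire rate $r$ is feasible whichever $t$ wires are directed toward $S$, the other $m$ being directed toward $D$.

(ii) No $K$ links meet more than $t$ wires, and giving each wire rate $r$ toward $D$ is feasible. In this case only $S$ needs randomness.
\end{lem}

\begin{proof}
\emph{Scheme.} We use epochs and the field $\mathbb F$ as before. The terminals keep a common set of $j$ discarded wires, initially empty. The first $m$ surviving wires are message wires, directed toward $D$. The other $t-j$ are key wires.

In case (i) the key wires are directed toward $S$. Each epoch begins by announcing the discarded set, which determines the forwarding plan. In case (ii) all wires are directed toward $D$, one plan is used throughout, and nothing is announced.

In every epoch, each surviving wire carries a vector $(z_0,z_1,\dots,z_s)$ over $\mathbb F$. The mask $z_0$ is fresh and uniform, and we call the rest the block. A key wire carries a fresh uniform block.

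At the end of the epoch, $S$ publishes a uniform $\rho$. For every surviving wire, it also publishes the tag $\sum_{i=0}^sz_i\rho^i$ of the vector that it sent or received. The destination publishes the list of wires on which its own tag differs, and these wires are discarded. The epoch is \emph{clean} if the list is empty.

After a clean epoch, the $m$ message wires carry the rows of
\[
y=w+Pk .
\]
Here $w\in\mathbb F^{m\times s}$ is the current part of the message. The rows of $k\in\mathbb F^{(t-j)\times s}$ are the source's versions of the key blocks of that clean epoch. The matrix $P$ is an $m\times(t-j)$ Cauchy matrix, so all its square submatrices are invertible. In all other epochs, the message wires carry zero blocks.

If the epoch that carries $y$ is also clean, then $D$ subtracts $Pk$ and the terminals move on. Otherwise $w$ is sent again later with new keys.

\emph{Exposed wires.} Call a wire \emph{exposed} if it contains a link of $A$ or, in case (i), a relay of $U_A$. At most $t$ wires are exposed. In case (ii) this is the hypothesis.

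In case (i), a wire that visits $U_A$ uses two links of $\delta(U_A)$. By~\eqref{eq:boundary}, at most $|A^\circ|$ wires do so. Every other exposed wire contains a link of $A\setminus A^\circ$. The total is at most $|A|\le K$.

\emph{Reliability and rate.} All nodes on an unexposed wire follow the right plan. Such a wire delivers its vector and is never discarded. Hence $j\le t$, and at most $t-j$ surviving wires are exposed.

At most $t$ epochs are not clean, so at most $2t+1$ epochs are wasted. Two different vectors have the same tag with probability at most $s/|\mathbb F|$. As in Theorem~\ref{thm:rel}, the error probability vanishes and the rate approaches $mr$.

\emph{Secrecy.} Enlarge Eve's view to include all control traffic and every bit sent or heard for an exposed wire. In case (i), also include everything heard by relays of $U_A$. On any link, a node that follows the right plan sends only the bits of wires that contain that link.

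The enlarged view is therefore determined by Eve's own randomness and three kinds of inputs. These are the vectors that the terminals place on exposed wires, the points $\rho$, and the tags of unexposed wires. We check that, given $W$ and the view so far, each input has a law that does not depend on $W$.

This is clear for $\rho$, masks, key blocks and zero blocks. The tag of an unexposed wire is uniform, because its mask is used nowhere else. For the same reason, the key blocks of unexposed wires are uniform and independent of $W$ and the view until they are used.

It remains to consider the rows of $y$ on exposed wires. Suppose there are $h$ of them. Then at most $t-j-h$ key wires are exposed, so at least $h$ are unexposed. The submatrix of $P$ with these $h$ rows and the unexposed columns has full row rank. The $h$ rows of $y$ are thus uniform. Each key is used once, and we conclude that $I(W;Z)=0$.
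\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sec}]
\textbf{Achievability:}
(a) Put $L=\kappa-\min(b,K)$. Give each link capacity one and each relay capacity $L$, and consider a set of links and relays that separates $S$ from $D$.

If the set contains no relay, its capacity is at least $\kappa$. With one relay, its capacity is at least $L+b\ge\kappa$. With two or more, its capacity is at least $2L\ge2(\kappa-K)\ge\kappa$. An integral maximum flow therefore gives $\kappa$ link-disjoint paths, with each relay on at most $L$ of them.

Use these paths as wires, with $m=\kappa-K$, $t=K$ and $r=1/L$. In either direction, a wire takes a fraction $1/L$ of each beam of each of its relays. The terminal beams are busy for fractions $(\kappa-K)/L\le1$ and $K/L\le1$. So Lemma~\ref{lem:wires}(i) applies, and $C_s\ge(\kappa-K)/L$. This is the claimed lower bound in both cases.

(b) Use $H_v$ paths that share no link or relay, with $m=H_v-K$, $t=K$ and $r=\min(1,M/m)$. Since $t\le m$, each terminal needs at most $M$ beams of each kind. Lemma~\ref{lem:wires}(i) gives $C_s\ge\min(M,m)$.

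\textbf{Outer Bound:}
Deleting $K$ links of a minimum cut shows that $C_s\le C_K\le\min(M,\kappa-K)$. This settles (b) and the case $b\ge K$ of (a).

Now let $b<K$, let $v$ attain the minimum, and put $c=K-b$. Partition $V\setminus\{v\}$ into $X\ni S$ and $Y\ni D$, joined by exactly $b$ links. Let $v$ have $d_X$ links to $X$ and $d_Y$ links to $Y$. Both numbers exceed $c$, because $\kappa>K$.

Let Eve be passive, so that the loads $x_e$ do not depend on her choice of links. Let $x_X$ and $x_Y$ be the total loads of the two groups of links at $v$. Relay $v$ has one beam of each kind, so $x_X+x_Y\le2$.

Apply Lemma~\ref{lem:cut}(b) to $X$, with $A$ consisting of the $b$ joining links and the $c$ most loaded links between $X$ and $v$. Do the same for $X\cup\{v\}$, using the links between $v$ and $Y$. Up to $o(1)$, we get $R\le x_X(1-c/d_X)$ and $R\le x_Y(1-c/d_Y)$. Therefore
\[
2\ge R\Big(\frac{d_X}{d_X-c}+\frac{d_Y}{d_Y-c}\Big)\ge\frac{2Rd}{d-2c},
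\]
where the last step uses $d_X+d_Y=d$ and the convexity of $z/(z-c)$ for $z>c$. Hence $R\le1-2c/d$.
\end{proof}

\paragraph*{Example 2}
Take $\kappa\ge2K+1$ paths in groups of sizes $h_1\ge h_2\ge\cdots$. The paths of each group share one relay, and the paths are otherwise disjoint. These are the atomic networks of~\cite{milanian}, here with two-way unit links and $M=1$. The shared relay of the first group gives $b=\kappa-h_1$ and $d=2h_1$. The bounds of Theorem~\ref{thm:sec}(a) then coincide, and
\[
C_s=\min\Big(1,\frac{\kappa-K}{h_1}\Big).
\]

\subsection{One-Way Networks}
Case (ii) of Lemma~\ref{lem:wires} needs no new steering and follows the classical method of~\cite{ddwy,fw}. We record what it implies for the networks of~\cite{agarwal}.

\begin{thm}\label{thm:oneway}
Consider a one-way network with $\kappa\ge2K+1$. For any feasible collection of $S$--$D$ paths $p$ with rates $f_p$,
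\begin{equation}
C_s\ge\sum_pf_p-\max_{|A|\le K}\sum_{p:\,p\cap A\ne\emptyset}f_p .
\label{eq:routing}
\end{equation}
The best such bound is tight in the following cases.
\begin{itemize}
\item[(a)] The network is unit, only $S$ has randomness, $H_e>K$, and either $M=1$ or $H_v=H_e$. Then $C_s=\min(M,H_e)(1-K/H_e)$.
\item[(b)] The network is a diamond with $M=1$, and both hops of path $i$ have capacity $C_i$. Then $C_s$ is given by~\cite[Theorem~4]{agarwal}. That is, it is the maximum, over time fractions $\lambda_i$ with sum one, of $\sum_i\lambda_iC_i$ less its $K$ largest terms.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Achievability:} Replace each path $p$ by $\lfloor f_p/r\rfloor$ wires, apply Lemma~\ref{lem:wires}(ii), and let $r\to0$. This gives~\eqref{eq:routing}. For (a), give rate $\min(M,H_e)/H_e$ to each of $H_e$ arc-disjoint paths, chosen to share no relay if $H_v=H_e$. For (b), give path $i$ rate $\lambda_iC_i$.

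\textbf{Outer Bound:} The arguments of~\cite{agarwal} apply after conditioning on $\Sigma$. For (b), use Lemma~\ref{lem:cut}(b) with $X=\{S\}$.

For (a), choose a cut $X$ with exactly $H_e$ outgoing unit arcs, and let $J$ be their links. Only $S$ has randomness. Given $\Sigma$, the packets delivered from $S$ therefore determine $T_J$, and $T_J$ determines $T_{\delta(X)}$. In particular,
\[
H(T_J\mid\Sigma)\le n\min(M,H_e)(\ell+\sqrt\ell).
\]
By Han's inequality (see~\cite[Lemma~1]{agarwal}), some $A\subseteq J$ of size $K$ satisfies $H(T_J\mid\Sigma,T_A)\le(1-K/H_e)H(T_J\mid\Sigma)$. Lemma~\ref{lem:cut}(b) completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We studied 1-2-1 networks that must arrange their beams over partly hijacked links, using two-way control messages and no shared secrets. When $\kappa\ge2K+1$, hijacking costs one-way and unit networks no more reliable rate than deleting the worst $K$ links. For single-beam two-way unit networks, we also found exactly when secrecy and reliability together cost nothing.

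We have not determined the exact reliable capacity of general two-way networks with unequal capacities. Nor have we determined the secure capacity outside the cases in which the bounds of Theorems~\ref{thm:sec} and~\ref{thm:oneway} are tight. Finally, the scheme of Theorem~\ref{thm:rel} may waste a number of epochs that is exponential in $K$. This does not affect the rate, but a faster way to locate Eve would be useful.

\appendices
\section{Proof of Lemma~\ref{lem:cut}}
Counting bits gives $H(\Sigma)=O(n\sqrt\ell)$. Given $\Sigma$, the packets delivered on arc $a$ have entropy at most $n\lambda_a(\ell C_a+\sqrt\ell)$. Fix $X$ with $S\in X$ and $D\notin X$. Let $\Omega$ be the randomness of the nodes outside $X$, which is independent of $W$.

(a) The output of $D$ is a function of $\Omega$, $\Sigma$ and the packets delivered on the arcs of $G\setminus A$ that leave $X$. By Fano's inequality, $R-o(1)$ is at most the sum of $\lambda_aC_a$ over these arcs. Minimizing over $X$ gives the claim.

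(b) The pair $(\Sigma,T_{\delta(X)})$ is the transcript of a two-party protocol between $X$ and its complement. In each slot, each side first reveals its part of $\Sigma$ and then its packets on active arcs across the cut. The two sides have independent inputs, and these remain independent given the transcript. With Fano's inequality, this yields
\[
H(W\mid\Sigma,T_{\delta(X)})=H(W\mid\Sigma,T_{\delta(X)},\Omega)\le1+\eta H(W).
\]
When Eve listens on $A$, the pair $(Z,\Sigma)$ determines $T_A$. Hence
\[
H(W\mid\Sigma,T_A)\ge H(W)-\eta-H(\Sigma).
\]
Combining the two bounds gives
\[
(1-\eta)H(W)\le H(T_{\delta(X)}\mid\Sigma,T_A)+H(\Sigma)+1+\eta .
\]
Dividing by $n\ell$ proves the first inequality. The second follows from the bit count above. \hfill$\square$

\section{Proof of Lemma~\ref{lem:ann}}
\emph{The set $U_A$.} Let $\deg_A(v)$ be the number of links of $A$ at $v$. For a set $U$ of relays, define
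\[
g(U)=|\delta(U)\setminus A|-\sum_{v\in U}\deg_A(v).
\]
Let $U_A$ be a largest set among those that minimize $g$.

Suppose that $A$ has $\alpha_1$ links with one end in $U_A$ and $\alpha_2$ links with both ends there. Since $g(U_A)\le g(\emptyset)=0$, we have
\[
|\delta(U_A)|-\alpha_1\le\alpha_1+2\alpha_2 .
\]
As $|A^\circ|=\alpha_1+\alpha_2$, this proves (ii).

\emph{A cut condition.} Let $V'$ be the set of relays outside $U_A$. Call a link \emph{good} if it is not in $A$ and has no end in $U_A$. For $v\in V'$, let $k_v$ be the number of links at $v$ that are not good.

Let $Q\subseteq V'$ be nonempty. The difference $g(U_A\cup Q)-g(U_A)$ equals the number of good links in $\delta(Q)$ less $\sum_{v\in Q}k_v$. By the choice of $U_A$, this difference is a positive integer. Hence
\begin{equation}
|\{\text{good links in }\delta(Q)\}|\ge1+\sum_{v\in Q}k_v .
\label{eq:cutcond}
\end{equation}

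Now let $y_v\ge0$ for $v\in V'$, and put $y_S=y_D=0$. Apply~\eqref{eq:cutcond} to $Q=\{v:y_v>z\}$ and integrate over $0\le z<\max_vy_v$. This gives
\begin{align}
\sum_{\text{good }uv}|y_u-y_v|&\ge\max_vy_v+\sum_{v\in V'}k_vy_v\nonumber\\
&\ge\sum_{v\in V'}\Big(\frac1N+k_v\Big)y_v .
\label{eq:coarea}
\end{align}

\emph{The counters.} By symmetry, let $\beta=+1$. Let $\phi_v(i)$ be the counter after $i$ rounds. For $v\in V'$, measure how far it lags behind the line $i/N$:
\[
y_v(i)=\Big(\frac iN-\phi_v(i)\Big)^+,\qquad\Psi(i)=\sum_{v\in V'}y_v(i)^2 .
\]
Fix $i$, and write $y_v=y_v(i)$ and $\Delta_v=\frac1N-(\phi_v(i+1)-\phi_v(i))$. Then $y_v(i+1)\le|y_v+\Delta_v|$ and $|\Delta_v|\le|E|+1$. Therefore
\begin{equation}
\Psi(i+1)\le\Psi(i)+2\sum_{v\in V'}y_v\Delta_v+N(|E|+1)^2 .
\label{eq:drift}
\end{equation}

We expand $\sum_vy_v\Delta_v$ link by link, using~\eqref{eq:update}. A good link between relays $u$ and $v$ contributes
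\[
-(y_v-y_u)\sgn(\phi_u-\phi_v)=-|y_u-y_v|,
\]
because $y$ is a nonincreasing function of $\phi$. A good link between $v$ and a terminal $u$ contributes $-y_v=-|y_u-y_v|$. Any other link contributes at most $y_v$ at each end $v\in V'$, whatever is heard on it. By~\eqref{eq:coarea},
\[
\sum_{v\in V'}y_v\Delta_v\le\sum_{v\in V'}\Big(\frac1N+k_v\Big)y_v-\sum_{\text{good }uv}|y_u-y_v|\le0 .
\]

Since $\Psi(0)=0$, inequality~\eqref{eq:drift} gives $\Psi(i)\le iN(|E|+1)^2$. If some $v\in V'$ has $\phi_v(i)\le0$, then $\Psi(i)\ge(i/N)^2$, and so $i\le N^3(|E|+1)^2$. The protocol runs for one more round than this. Every relay in $V'$ thus ends with a positive counter, which proves (i). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ezzeldin} Y. H. Ezzeldin, M. Cardone, C. Fragouli, and G. Caire, ``Gaussian 1-2-1 networks: Capacity results for mmWave communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~2, 2021; arXiv:1801.02553.

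\bibitem{agarwal} G. K. Agarwal, Y. H. Ezzeldin, M. Cardone, and C. Fragouli, ``Secure communication over 1-2-1 networks,'' in \emph{Proc. IEEE ISIT}, 2018; arXiv:1801.03061.

\bibitem{stealing} D. Steinmetzer, Y. Yuan, and M. Hollick, ``Beam-stealing: Intercepting the sector sweep to launch man-in-the-middle attacks on wireless IEEE 802.11ad networks,'' in \emph{Proc. ACM WiSec}, 2018.

\bibitem{milanian} M. Milanian, M. Jeong, and M. Cardone, ``On the secrecy capacity of 1-2-1 atomic networks,'' arXiv:2405.05823, 2024.

\bibitem{dogan} M. G. Dogan, M. Cardone, and C. Fragouli, ``Proactive resilience in 1-2-1 networks,'' in \emph{Proc. IEEE ISIT}, 2022.

\bibitem{cai} N. Cai and R. W. Yeung, ``Secure network coding,'' in \emph{Proc. IEEE ISIT}, 2002.

\bibitem{yao} H. Yao, D. Silva, S. Jaggi, and M. Langberg, ``Network codes resilient to jamming and eavesdropping,'' \emph{IEEE/ACM Trans. Netw.}, 2014.

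\bibitem{kim} S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' \emph{IEEE Trans. Inf. Theory}, 2011.

\bibitem{huang} W. Huang, T. Ho, M. Langberg, and J. Kliewer, ``Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding,'' \emph{IEEE Trans. Inf. Theory}, 2018.

\bibitem{tian} P. Tian, S. Jaggi, M. Bakshi, and O. Kosut, ``Arbitrarily varying networks: Capacity-achieving computationally efficient codes,'' in \emph{Proc. IEEE ITW}, 2016.

\bibitem{ddwy} D. Dolev, C. Dwork, O. Waarts, and M. Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, 1993.

\bibitem{fw} M. Franklin and R. N. Wright, ``Secure communication in minimal connectivity models,'' \emph{J. Cryptology}, 2000.

\bibitem{mishra} S. Mishra, C. Fragouli, V. Prabhakaran, and S. Diggavi, ``Using feedback for secrecy over graphs,'' arXiv:1305.3051, 2013.

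\bibitem{dppu} C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, ``Fault tolerance in networks of bounded degree,'' \emph{SIAM J. Comput.}, 1988.

\bibitem{cgo} N. Chandran, J. Garay, and R. Ostrovsky, ``Edge fault tolerance on sparse networks,'' in \emph{Proc. ICALP}, 2012.

\bibitem{tv} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust distributed consensus using total variation,'' \emph{IEEE Trans. Autom. Control}, 2016.

\bibitem{al} B. Awerbuch and T. Leighton, ``A simple local-control approximation algorithm for multicommodity flow,'' in \emph{Proc. IEEE FOCS}, 1993.
\end{thebibliography}

\end{document}
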